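# Lower Bounds for the Number of Spurious Minima in Regularized Variable Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized variable projection is analysed for fits by $n$ unknown and $q\ge1$ known exponentials. We assume at least $2n+q$ exact data, whose unknown terms have positive amplitudes and exponents below the known ones. Without regularization there is then no spurious local minimizer. We prove that every continuous regularization which converges from above has at least $\binom{n+q}{q}-1$ of them for all small values of its parameter. For $q=1$ the Tikhonov-regularized residual has at least $2^n-1$. For $n=q=1$ the trust-region Gauss-Newton method, with exact derivatives and a small parameter decreasing at a slow geometric rate, converges to a nonstationary point from an open set of initial values.

**Key words:** exponential fitting, variable projection method, Tikhonov regularization, spurious local minima, trust-region Gauss-Newton method

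**AMS Subject Classifications:** 65D10, 65K05, 65F22, 41A30

## 1 Introduction

Decay curves and spectra often contain components of known rate or position, the simplest being a constant background. We therefore fit the model

$$\eta(a,x,t):=\sum_{j=1}^n a_je^{x_jt}+\sum_{i=1}^q a_{n+i}e^{\xi_it} \tag{1}$$

at points $t_1<\dots<t_m$. The exponents $\xi_1<\dots<\xi_q$, $q\ge1$, are given, and $a$ and $x$ are unknown. With weights $w_i>0$ put

$$\varphi(z):=(w_ie^{zt_i})_{i=1}^m,\qquad \Phi(x):=(\varphi(x_1),\dots,\varphi(x_n),\varphi(\xi_1),\dots,\varphi(\xi_q)).$$

For weighted data $y\in R^m$, the variable projection of Golub and Pereyra [9] minimizes

$$f(x,0):=\tfrac12\|G(x)\|^2,\qquad G(x):=(I-\Phi(x)\Phi(x)^+)y. \tag{2}$$

All vector norms are Euclidean. Böckmann [3] replaced $\Phi^+$ by a Tikhonov approximation in order to cope with nearly rank deficient matrices. She proved that a trust-region Gauss-Newton method drives the gradient of (2) to zero as the regularization is removed. Her theorem admits general approximations which are monotone in their parameter. Its application to (2) assumes that $\Phi$ has constant rank. For model (1), which includes the first two examples of [3], the rank drops whenever two exponents meet. We ask whether the Tikhonov approximation, or some better monotone one, can do without the rank condition.

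The answer is negative even for the exact data of Assumption 3.1 below. For these data (2) has no spurious local minimizer (Theorem 4.1). Every continuous approximation from above creates at least $\binom{n+q}{q}-1$ of them, in wells whose depth does not vanish with the parameter (Theorem 4.2). For $q=n$ this number grows exponentially. The approximation of [3] creates at least $2^n-1$ already for $q=1$ (Theorem 4.3). For $n=q=1$ we show that the algorithm of [3] can itself be trapped (Theorem 5.1), and this also happens for the measured data of its first example.

Español and Pasha [7] and Español and Jeronimo [6] studied Tikhonov-regularized variable projection, the latter with a local convergence analysis. For weighted low-rank approximation, Terray [12] discussed the limit of the regularized problems and continuation in the parameter. Two observations come closest to our subject. Dai, Kerman and Milenkovic [5] noted that discontinuities of a projected functional can obstruct descent in matrix completion. Ziyin, Li and Meng [13] showed that weight decay can create a bad minimum at the origin of a deep linear network. We know of no earlier bound which holds for all regularizations from above.

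Our zero counting is the classical technique for exponential sums, cf. Braess [4] and Kammler [10]. Theorem 4.1 is an application of it and serves as the point of comparison. The expansion in Lemma 4.1 is of the type known for clustered nodes, cf. Barthelmé, Usevich [1] and Batenkov et al. [2]. Testing repeated parameters by splitting them is an idea of Fukumizu and Amari [8].

## 2 Regularizations of the Variable Projection

For $\varepsilon>0$ the method of [3] minimizes $\|y-\Phi(x)a\|^2+\varepsilon\|a\|^2$ over $a$ and works with the resulting residual:

$$F(x,\varepsilon):=\varepsilon(\varepsilon I+\Phi(x)\Phi(x)^T)^{-1}y,\qquad f(x,\varepsilon):=\tfrac12\|F(x,\varepsilon)\|^2. \tag{3}$$

We call $x$ *regular* if $x_1,\dots,x_n,\xi_1,\dots,\xi_q$ are distinct.

**Definition 2.1** *A family $\tilde f(\cdot,\varepsilon):R^n\to R$, $\varepsilon>0$, is a regularization from above if*

i) *each $\tilde f(\cdot,\varepsilon)$ is continuous,*

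ii) *$\tilde f(x,\varepsilon)\ge f(x,0)$ for all $x$ and $\varepsilon$,*

iii) *$\tilde f(x,\varepsilon)\to f(x,0)$ as $\varepsilon\to0$ for each regular $x$.*

Condition ii) is weaker than parameter monotonicity [3, Definition 3.2], which requires the value to be nondecreasing in $\varepsilon\ge0$. The definition covers (3). It also covers the penalized functional $\frac12\min_a(\|y-\Phi(x)a\|^2+\varepsilon\|La\|^2)$ for any injective matrix $L$.

Local minimizers are called *spurious* if their values stay bounded away from $\inf f(\cdot,0)$ as $\varepsilon\to0$. We always count them up to permutations of the components of $x$.

We next extend (2) analytically from the regular points. For a real rational function $R$ with real poles let

$$\langle R\rangle:=\frac1{2\pi i}\oint\varphi(z)R(z)\,dz\in R^m,$$

where the contour surrounds all poles. A nonzero real exponential polynomial with $N$ coefficients has at most $N-1$ real zeros [11, Part V, No. 75]. Hence $\langle R\rangle\neq0$ if $R$ has between $1$ and $m$ poles. Poles and zeros are counted with multiplicity throughout.

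Let $P$ be a polynomial of degree at most $m$ with only real roots, and put

$$V_P:=\operatorname{span}\{\langle z^j/P\rangle:0\le j<\deg P\},\qquad \psi(P):=\tfrac12\operatorname{dist}(y,V_P)^2.$$

The displayed vectors are independent and analytic in the roots of $P$, so $\psi$ is analytic in these roots. The space $V_P$ is also spanned by the vectors $\varphi^{(j)}(\zeta)$, where $\zeta$ is a root of multiplicity greater than $j$. With

$$\alpha_r(z):=r^T\varphi(z),$$

we therefore have $r\perp V_P$ exactly when $\alpha_r/P$ is entire. For $m\ge n+q$ define

$$\bar f(x):=\psi(P_x),\qquad P_x(z):=\prod_i(z-\xi_i)\prod_j(z-x_j). \tag{4}$$

Then $\bar f$ is analytic on $R^n$, and $\bar f\le f(\cdot,0)$ with equality at regular points.

## 3 Preliminaries

**Assumption 3.1** *We have $m\ge2n+q$ and $y=\Phi(x^*)a^*$, where*

$$x_1^*<\dots<x_n^*<\xi_1,\qquad a_1^*,\dots,a_n^*>0.$$

*The amplitudes of the known exponentials are arbitrary.*

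In this case $y=\langle R^*\rangle$ with $R^*:=\sum_j a_j^*/(z-x_j^*)+\sum_ia^*_{n+i}/(z-\xi_i)$.

**Definition 3.1** *The sign sequence of $R$ is formed by passing through its poles from left to right. A pole of order $\nu$ contributes a block of $\nu$ alternating signs, ending with the sign of its leading Laurent coefficient. The number of sign changes in the sequence is denoted by $S(R)$.*

**Lemma 3.1** *Let $R$ have at most $m$ poles and let $r=\langle R\rangle$. Let $\pi$ be a polynomial with only real roots such that $\alpha_r/\pi$ is entire and $\pi R$ has a pole. Then $\alpha_r/\pi$ has at most $S(\pi R)$ real zeros.*

**Proof:** By Descartes' rule, a nonzero exponential sum with increasing exponents has at most as many real zeros as its coefficients have sign changes [11, Part V, No. 77]. Thus the number of zeros of $\alpha_r$ is at most the number of sign changes of the vector $r\ne0$. If the poles are simple, the same rule in the variable $t$ bounds the latter number by $S(R)$.

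Otherwise write $R$ in lowest terms and split its poles into nearby simple ones, keeping the numerator. The sign sequence is unchanged, and the sign changes of $r$ persist. So $\alpha_r$ has at most $S(R)$ real zeros in all cases.

Multiplication of $R$ by $z-\zeta$ reverses all signs to the left of $\zeta$. If $\zeta$ is a pole, it also deletes the first sign of that block. This lowers $S$ by at most one. Hence $S(R)\le S(\pi R)+\deg\pi$, which gives the assertion. □

Write the best approximation of $y$ in $V_P$ as $\langle R_P\rangle$, where $R_P$ is proper and its denominator divides $P$. With $r:=y-\langle R_P\rangle$, the function

$$H_P:=\alpha_rR_P$$

is entire.

**Lemma 3.2** *Let $\zeta$ be a root of $P$.*

i) *The derivative of $\psi$ with respect to one copy of $\zeta$ is $-H_P(\zeta)$.*

ii) *If two copies of $\zeta$ are replaced by $\zeta\pm s$, the new value of $\psi$ is at most $\psi(P)-s^2H_P'(\zeta)+O(s^4)$.*

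iii) *If $H_P(\zeta)\ne0$, then $\psi(P/(z-\zeta))>\psi(P)$.*

**Proof:** Move the roots and keep the numerator $PR_P$ fixed. On a large circle, $R_P$ is multiplied by $1+s/(z-\zeta)+O(s^2)$ in case i), and by $1+s^2/(z-\zeta)^2+O(s^4)$ in case ii). Cauchy's formula gives ii). In case i) it gives the upper bound $\psi(P)-sH_P(\zeta)+O(s^2)$ for both signs of $s$, which determines the derivative.

If equality held in iii), the two best approximations would coincide. The denominator of $R_P$ would then divide $P/(z-\zeta)$, and so $H_P(\zeta)=0$. □

The next lemma concerns fits in which some unknown exponents coincide with known ones.

**Lemma 3.3** *Let Assumption 3.1 hold. Let $d_1,\dots,d_q,\nu\ge0$ be integers with $\sum d_i\ge1$ and $\nu+\sum d_i\le n$. For $v\in R^\nu$ put*

$$\pi:=\prod_i(\xi_i-z)^{d_i+1},\quad P^v:=\pi\prod_j(z-v_j),\quad h(v):=\psi(P^v),\quad c_i(v):=-H_{P^v}(\xi_i).$$

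*There is a nonempty compact set $N\subset R^\nu$, whose points have distinct components below $\xi_1$, such that*

i) *$h^*:=\min_Nh$ is positive and is not attained on $\partial N$,*

ii) *$c_i>0$ on $N$ whenever $d_i\ge1$.*

*For $\nu=0$ the set $N$ is a point and $\partial N$ is empty.*

**Proof:** Let $X:=[x_1^*,x_n^*]$. Minimize the norm of

$$r=y-y_0-\sum_{j=1}^\nu a_j\varphi(v_j)\quad\text{over } y_0\in V_\pi,\ a_j\ge0,\ v_j\in X. \tag{5}$$

Choose $r_0\ne0$ orthogonal to $V_\pi$ and supported on $\deg\pi+1$ coordinates. The only real zeros of $\alpha_{r_0}$ are those of $\pi$, so it has a strict sign on $X$. Multiplying (5) by $r_0^T$ shows that the amplitudes, and hence $y_0$, are bounded on level sets. The minimizers therefore form a nonempty compact set.

Consider a minimizer and write $r=\langle R\rangle$, $\alpha:=\alpha_r$. The function $R$ has at most $2n+q$ poles. Since $\nu<n$, one of them is some $x_j^*$, and so $r\ne0$. Optimality gives $r\perp V_\pi$ and $a_j\alpha(v_j)=0$. Hence

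$$0<\|r\|^2=r^Ty=\sum_{j=1}^na_j^*\alpha(x_j^*), \tag{6}$$

and $\alpha$ is positive somewhere in $X$. If fewer than $\nu$ distinct nodes had positive amplitudes, a spare term placed at such a point would reduce $\|r\|$. Thus the $v_j$ are distinct and all $a_j$ are positive.

Suppose that $e$ of the $v_j$ are end points of $X$. The others are multiple zeros of $\alpha$, so $\alpha/\pi$ has at least $2\nu-e$ zeros. The poles of $\pi R$ are simple and lie in $X$, and negative residues occur only at the $v_j$. Hence $S(\pi R)\le2\nu-e$. By Lemma 3.1, the interior zeros are double, the end point zeros are simple, and $\alpha/\pi$ has no others. It follows that $\alpha\ge0$ on $X$. Moving an end point node inwards would then reduce $\|r\|$ to first order. Therefore $e=0$, and $\alpha/\pi$ is positive on the real line except at the $v_j$.

Put $n_i:=\sum_{j\le i}(d_j+1)$. We have shown that $\alpha$ vanishes at $\xi_i$ to the exact order $d_i+1$, with a leading coefficient of sign $(-1)^{n_i}$. Lemma 3.1, applied with the constant polynomial, gives $S(R)\ge2\nu+\deg\pi$.

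The part of the sign sequence belonging to $X$ has at most $2\nu$ changes and ends with a plus. At most $\deg\pi$ signs follow it. All of these must therefore be present, and each must produce a change. So $R$ has a pole of order $d_i+1$ at $\xi_i$, with a leading coefficient of sign $(-1)^{n_i}$. For $d_i\ge1$ the leading coefficient of $R_{P^v}=R^*-R$ has the opposite sign. This proves $c_i(v)>0$.

Let $N_0$ be the compact set of minimizing $v$. Near $N_0$, the nodes are distinct and interior to $X$, and their unconstrained least squares amplitudes are positive. There $h$ is at least its value on $N_0$, with equality only on $N_0$. A small closed neighbourhood of $N_0$ serves as $N$. □

## 4 Lower Bounds: Statement and Proof

We first show that the problem itself has no spurious minimum.

**Theorem 4.1** *Under Assumption 3.1, every stationary point of $\bar f$ either is a permutation of $x^*$, or has two equal components and a Hessian with a negative eigenvalue. The permutations of $x^*$ are the only local minimizers of $\bar f$ and of $f(\cdot,0)$.*

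**Proof:** Let $x$ be stationary. Put $P:=P_x$, $R:=R^*-R_P$ and $r:=\langle R\rangle$. Since $R$ has at most $m$ poles, $r=0$ implies $R=0$, and then $x$ is a permutation of $x^*$.

Let $r\ne0$, and put $\pi:=\prod_i(\xi_i-z)$, $\beta:=\alpha_r/\pi$ and $T:=\pi R_P$. Then $H_P=\beta T$. Let $z_1,\dots,z_p$ be the distinct components of $x$, with multiplicities $\mu_i$. Let $\nu_i\in\{0,\dots,\mu_i\}$ be the order of the pole of $T$ at $z_i$.

The function $\beta$ vanishes at $z_i$ to order at least $\mu_i$, and $H_P(z_i)=0$ by Lemma 3.2. Whether $\nu_i<\mu_i$ or $\nu_i=\mu_i$, the order of this zero is therefore at least $\nu_i+1$.

The function $\pi R=\pi R^*-T$ has a pole, since otherwise $r\in V_\pi\cap V_\pi^\perp$. The residues of $\pi R^*$ are positive. Minus signs thus occur only in the blocks at the $z_i$, at most $\lceil\nu_i/2\rceil$ in each. Lemma 3.1 gives

$$\sum_i(\nu_i+1)\le S(\pi R)\le2\sum_i\lceil\nu_i/2\rceil .$$

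Equality must hold throughout. Hence every $\nu_i$ is odd, every such block begins and ends with a minus, and every minus stands between two plus signs. In particular, the leading coefficient of $T$ at each $z_i$ is positive. Moreover, at least $p+1$ of the $x_j^*$ lie outside these blocks. So $p<n$, and some $\mu_i\ge2$.

The real zeros of $\beta$ are exactly the $z_i$, with even orders $\nu_i+1$. Identity (6) holds here too, so $\beta\ge0$. Consequently $H_P'(z_i)>0$, and Lemma 3.2 ii) gives a direction of negative curvature.

Finally, regular points are dense and $\bar f\le f(\cdot,0)$. A local minimizer of $f(\cdot,0)$ is therefore one of $\bar f$. □

**Theorem 4.2** *Let Assumption 3.1 hold. For every tuple of integers $k_1,\dots,k_q\ge0$ with $1\le\sum k_i\le n$, there are a compact set $U\subset R^n$ and numbers $h^*,\sigma,c>0$ with the following properties.*

i) *Every interior point of $U$ has exactly $k_i$ components in $(\xi_i,\xi_{i+1})$, where $\xi_{q+1}:=\infty$.*

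ii) *$\|\nabla\bar f\|\ge c$ on $U$.*

iii) *Every regularization from above satisfies*

$$\lim_{\varepsilon\to0}\min_U\tilde f(\cdot,\varepsilon)=h^*,\qquad \tilde f(\cdot,\varepsilon)\ge h^*+\sigma\ \text{ on }\partial U\text{ for all }\varepsilon>0. \tag{7}$$

*Hence every regularization from above has at least $\binom{n+q}{q}-1$ spurious local minimizers for all sufficiently small $\varepsilon$.*

**Proof:** Put $k:=\sum k_i$ and apply Lemma 3.3 with $d_i=k_i$ and $\nu=n-k$. Let $\zeta\in R^k$ list each $\xi_i$ exactly $k_i$ times. Define

$$U:=\{(\zeta+s,v):s\in[0,\lambda]^k,\ v\in N\}.$$

For small $\lambda>0$, property i) holds. By Lemmas 3.2 i) and 3.3 ii), we also have $\partial\bar f/\partial s_j\ge c>0$ on $U$ for all $j$. This gives ii) and

$$\bar f(\zeta+s,v)\ge h(v)+c\sum_js_j.$$

Thus $\min_U\bar f=h^*$. Furthermore, $\bar f>h^*$ on the compact part of $\partial U$ where $v\in\partial N$ or some $s_j=\lambda$.

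On a remaining face $s_j=0$, two columns of $\Phi(x)$ coincide. Since $H_{P_x}(\zeta_j)\le-c$, Lemma 3.2 iii) yields

$$f(x,0)\ge\psi\bigl(P_x/(z-\zeta_j)\bigr)>\bar f(x)\ge h^*.$$

The second expression is continuous on this compact face. Altogether $f(\cdot,0)\ge h^*+\sigma$ on $\partial U$ for some $\sigma>0$. Definition 2.1 ii) gives the second part of (7), and also $\tilde f\ge h^*$ on $U$. The set $U$ contains regular points at which $\bar f$ is arbitrarily close to $h^*$. Definition 2.1 iii) now gives the first part.

For small $\varepsilon$ the minimum over $U$ is thus attained in the interior. By i), different tuples give different minimizers, also after permutation. There are $\binom{n+q}{q}-1$ tuples. □

The set $U$ and the depth $\sigma$ do not depend on the regularization. By (7), a continuous descent path which starts in $U$ below the level $h^*+\sigma$ never leaves $U$, however $\varepsilon$ is varied along it.

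Condition ii) of Definition 2.1 cannot be omitted, since $\bar f$ satisfies the other two. For $n=1$ the bound $q$ is attained, for small $\varepsilon$, by

$$\bar f(x)+\sum_i\bigl(f(\xi_i,0)-\bar f(\xi_i)\bigr)\max(0,1-|x-\xi_i|/\varepsilon).$$

For $q=1$, Theorem 4.2 gives $n$ spurious minimizers. We now show that (3) has exponentially many. Write $\xi:=\xi_1$. Fix positive integers $\mu=(\mu_1,\dots,\mu_d)$, $d\ge1$, with sum $k\le n$. Put $\nu:=n-k$, $\mu_0:=1$ and $u_0:=0$. On the cone $\mathcal C:=\{u\in R^d:0<u_1<\dots<u_d\}$ define

$$Q(z):=\prod_{i=0}^d(z-u_i),\qquad E(u):=\sum_{i=0}^d\frac1{\mu_iQ'(u_i)^2}. \tag{8}$$

Let $L$ be the polynomial of degree $d$ with $L(u_i)=1/(\mu_iQ'(u_i))$ for $0\le i\le d$. Its leading coefficient is $E(u)$. We use the scales

$$\delta:=\varepsilon^{2/(4d+1)},\qquad\tau:=\varepsilon\delta^{-2d}=\delta^{1/2}.$$

Let $x(u,v)$ consist of $\mu_i$ copies of $\xi+\delta u_i$ for $1\le i\le d$, followed by $v\in R^\nu$. The components of $v$ are assumed distinct and below $\xi$.

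Take $P^v$, $h$ and $c:=c_1$ as in Lemma 3.3 with $d_1=d$. The space $V_{P^v}$ has a basis consisting of $\varphi^{(j)}(\xi)/j!$ for $0\le j\le d$ and the $\varphi(v_j)$. Let $g\in V_{P^v}$ be the dual basis vector belonging to $\varphi^{(d)}(\xi)/d!$. With $r:=y-\langle R_{P^v}\rangle$ put

$$A:=g^Ty,\qquad\Gamma:=\frac{r^T\varphi^{(d+1)}(\xi)}{(d+1)!},\qquad b:=A^2\|g\|^2.$$

These quantities depend continuously on $v$, and $c=-A\Gamma$. Finally, let $K:=\Phi\Phi^T$ and $Z:=\varepsilon(\varepsilon I+K)^{-1}$, so that $F=Zy$. Define

$$\Omega(z):=\alpha_{Zy}(z)\,\alpha_{Z^2y}(z).$$

**Lemma 4.1** *Let $m>n+1$ and let $y$ be arbitrary. At $x=x(u,v)$, as $\varepsilon\to0$,*

$$F=r+\tau AEg+O(\tau^2), \tag{9}$$

$$f=h(v)+\delta\Bigl(c\sum_iu_i+\tfrac12bE^2+O(\tau)\Bigr), \tag{10}$$

$$\Omega(\xi+\delta z)=\tau\delta^{2d+1}\bigl(\Theta(z)+O(\tau)\bigr),\qquad\Theta:=bEL^2-cLQ. \tag{11}$$

*The estimates are uniform on compact sets of $u$, $v$ and complex $z$. Both $F$ and $(f-h)/\delta$ extend analytically in $(u,v,\tau)$ to $\tau=0$.*

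**Proof:** Interpolation of $s\mapsto\varphi(\xi+s)$ at $\delta u_0,\dots,\delta u_d$ gives

$$\varphi(\xi+\delta z)=\sum_{j=0}^dB_j\delta^jz^j+\delta^{d+1}Q(z)\Bigl(\frac{\varphi^{(d+1)}(\xi)}{(d+1)!}+O(\delta)\Bigr). \tag{12}$$

Here $B_j=\varphi^{(j)}(\xi)/j!+O(\delta)$ is analytic in $\delta u$. The matrix $B:=(B_0,\dots,B_d,\varphi(v_1),\dots,\varphi(v_\nu))$ has full column rank, also at $\delta=0$. Put

$$p(z):=(1,z,\dots,z^d)^T,\quad M:=\sum_{i=0}^d\mu_ip(u_i)p(u_i)^T,\quad\Lambda:=\operatorname{diag}(1,\delta,\dots,\delta^d).$$

Then $K=B\operatorname{diag}(\Lambda M\Lambda,I)B^T$, and so

$$K^+=(B^+)^T\operatorname{diag}(\Lambda^{-1}M^{-1}\Lambda^{-1},I)B^+. \tag{13}$$

Since $\sum_i\mu_ip(u_i)L(u_i)=\sum_ip(u_i)/Q'(u_i)=(0,\dots,0,1)^T$, the last column of $M^{-1}$ is the coefficient vector of $L$. Hence $\varepsilon K^+=\tau(Egg^T+O(\delta))$, and this matrix is analytic in $(u,v,\tau)$. For any vector $y'$, formulas (12) and (13) give

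$$(\varepsilon K^+y')^T\varphi(\xi+\delta z)=\tau\delta^d\bigl((g^Ty')L(z)+O(\delta\|y'\|)\bigr).$$

The matrix $Y:=\varepsilon K^+(I+\varepsilon K^+)^{-1}$ satisfies the same two estimates, with $\tau$ in place of $\delta$ in the remainders. Moreover,

$$Zy=G+Yy,\qquad Z^2y=G+Y^2y,\qquad G\perp Yy.$$

Here $G=r+O(\delta)$ is analytic in $(\delta u,v)$. Lemma 3.2 i) gives $\frac12\|G\|^2=h+\delta c\sum u_i+O(\delta^2)$. This proves (9), (10) and the analyticity.

As $G\perp B_j$, (12) yields $\alpha_G(\xi+\delta z)=\delta^{d+1}(\Gamma Q(z)+O(\delta))$. Therefore

$$\alpha_{Zy}(\xi+\delta z)=\tau\delta^d(AL+O(\tau)),$$

$$\alpha_{Z^2y}(\xi+\delta z)=\delta^{d+1}(\Gamma Q+AE\|g\|^2L+O(\tau)).$$

Their product is (11). □

Each term of $E$ is a positive multiple of $\exp(-2\sum_{j\ne i}\log|u_i-u_j|)$, and so it is convex on $\mathcal C$. The term with $i=0$ is strictly convex. Thus $\sum u_i+\frac12E^2$ is strictly convex. It tends to infinity at the boundary of $\mathcal C$ and at infinity. Its unique minimizer $u^\mu$ depends on $\mu$ alone.

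**Theorem 4.3** *Let $q=1$ and let Assumption 3.1 hold. For each $\mu$ as above and all sufficiently small $\varepsilon$, the function (3) has a spurious local minimizer in which, for $i=1,\dots,d$, exactly $\mu_i$ components equal*

$$\xi+\lambda_\varepsilon\,\varepsilon^{2/(4d+1)}\bigl(u_i^\mu+o(1)\bigr). \tag{14}$$

*Here $\lambda_\varepsilon$ stays between two positive constants. The other components lie below $\xi$. In particular, there are at least $2^n-1$ spurious local minimizers.*

**Proof:** We first minimize with the copies tied together. Take $N$ from Lemma 3.3. On $N$ we have $c>0$, hence $A\ne0$ and $b>0$. Since $E$ is homogeneous of degree $-2d$, the function $c\sum u_i+\frac12bE^2$ has the unique minimizer

$$u(v)=(b/c)^{1/(4d+1)}u^\mu.$$

Choose a compact set $\mathcal C_0\subset\mathcal C$ containing all $u(v)$, $v\in N$, in its interior. Let $(u_\varepsilon,v_\varepsilon)$ minimize $f(x(u,v),\varepsilon)$ over $\mathcal C_0\times N$, and put $x_\varepsilon:=x(u_\varepsilon,v_\varepsilon)$.

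By (10), both $h(v_\varepsilon)$ and the minimal value tend to $h^*>0$. Comparison with $(u(v_\varepsilon),v_\varepsilon)$ in (10) shows that $u_\varepsilon-u(v_\varepsilon)\to0$. This gives (14), and the minimizer is interior for small $\varepsilon$. So $x_\varepsilon$ is a local minimizer on the subspace $\Sigma$ where the copies in each group agree. By symmetry, the gradient of $f$ at points of $\Sigma$ lies in $\Sigma$. In particular, it vanishes at $x_\varepsilon$.

It remains to show that separating the copies increases $f$. The differential of $f$ with respect to $K$ is

$$-\varepsilon^{-1}(Z^2y)^T\,dK\,(Zy),$$

so that $\partial f/\partial x_j=-\Omega'(x_j)/\varepsilon$. Let $s\perp\Sigma$, and let $s^{(i)}$ be its part in the $i$-th group. The entries of each $s^{(i)}$ sum to zero, so $K$ changes only in second order. Hence

$$f(x_\varepsilon+s,\varepsilon)=f(x_\varepsilon,\varepsilon)-\frac1{2\varepsilon}\sum_i\Omega''(\xi+\delta u_{\varepsilon,i})\|s^{(i)}\|^2+O_\varepsilon(\|s\|^3). \tag{15}$$

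Consider any limit point $(u,v)$ of $(u_\varepsilon,v_\varepsilon)$. As (11) holds for complex $z$, it may be differentiated. Stationarity gives

$$0=\Theta'(u_i)=L(u_i)\bigl(2bEL'(u_i)-cQ'(u_i)\bigr),\qquad i=1,\dots,d.$$

The polynomial $cQ'-2bEL'$ thus vanishes at $u_1,\dots,u_d$. It has degree $d$ and leading coefficient $c(d+1)$, so

$$cQ'(z)-2bEL'(z)=c(d+1)\,Q(z)/z. \tag{16}$$

Using (16), its derivative, and $L(u_i)Q'(u_i)=1/\mu_i$, we obtain at $z=u_i$

$$\begin{aligned}\Theta''&=2bEL'^2-2cL'Q'-L\,(cQ''-2bEL'')\\&=-2bEL'^2-\frac{c(d+1)}{\mu_iu_i}<0.\end{aligned} \tag{17}$$

By compactness, the quadratic form in (15) is positive definite on $\Sigma^\perp$ for all small $\varepsilon$. For such an $\varepsilon$ the same holds for the Hessian near $x_\varepsilon$. For $x'\in\Sigma$ near $x_\varepsilon$ and small $s\perp\Sigma$, it follows that

$$f(x'+s,\varepsilon)\ge f(x',\varepsilon)\ge f(x_\varepsilon,\varepsilon).$$

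So $x_\varepsilon$ is a local minimizer in $R^n$. The tuple $\mu$ can be read off from its components above $\xi$, and there are $\sum_{k=1}^n2^{k-1}=2^n-1$ tuples. □

The conclusions of Lemma 3.3 survive small changes of $y$. The minimizers of Theorems 4.2 and 4.3 therefore persist under sufficiently small noise. Theorems 4.1 and 4.2 involve only the range of $\Phi(x)$. Since $e^{-(t-x)^2}=e^{-t^2}e^{2xt}e^{-x^2}$, they also apply to Gaussian peaks of a known common width.

## 5 Consequences for the Algorithm

A trust-region step may jump out of a well, so the behaviour of the iteration needs a separate proof. We give one for $n=q=1$. The following is [3, Algorithm 4.1] with exact derivatives, tolerance zero, and the factor $\theta$ used at every update of $\varepsilon$. Derivatives with respect to $x$ are written $df$ and $DF$.

**Algorithm 5.1**

**step 0** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $j_{\max}\ge2$ and $\theta\in(0,1)$. Start with $x=x^0$, $\Delta=\Delta_0$, $\varepsilon=\varepsilon_0$.

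**step 1** Set $j:=0$. If $df(x,\varepsilon)=0$, go to step 4.

**step 2** Let $s$ minimize $\|F+DF\,s\|$ over $|s|\le\Delta$. Put

$$\mathrm{ared}:=f(x,\varepsilon)-f(x+s,\varepsilon),\qquad\mathrm{pred}:=f(x,\varepsilon)-\tfrac12\|F+DF\,s\|^2,$$

$\rho:=\mathrm{ared}/\mathrm{pred}$ and $j:=j+1$.

**step 3** If $\rho\ge\eta_1$, accept $x:=x+s$, and if also $\rho>\eta_2$, set $\Delta:=\gamma_2\Delta$. If $\rho<\eta_1$ and $j<j_{\max}$, set $\Delta:=\gamma_1\Delta$ and return to step 2.

**step 4** Set $\varepsilon:=\theta\varepsilon$ and return to step 1.

**Theorem 5.1** *Let $n=q=1$, $m\ge3$ and $c:=\bar f'(\xi)>0$, as is the case under Assumption 3.1. Fix $\eta_1,\eta_2,\gamma_1,\gamma_2$ and $j_{\max}$. For every sufficiently small $\varepsilon_0>0$ and every $\Delta_0>0$, there are an open interval of initial values and a number $\theta_0<1$ with the following property. For these initial values and all $\theta\in(\theta_0,1)$, Algorithm 5.1 accepts infinitely many iterates $x^k$, and*

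$$\lim_{k\to\infty}x^k=\xi,\qquad\lim_{k\to\infty}df(x^k,0)=c\ne0. \tag{18}$$

**Proof:** We use Lemma 4.1 with $d=1$, $\nu=0$ and $E=2/u^2$. Write $x=\xi+\delta u$, where $\delta=\varepsilon^{2/5}=\tau^2$. The functions

$$W:=(f-h)/\tau^2,\qquad J:=\|\partial_uF\|^2/\tau^2$$

are analytic in $(u,\tau)$. With primes denoting derivatives in $u$, at $\tau=0$ we have

$$W=cu+2bu^{-4},\qquad W''=40bu^{-6},\qquad J=16bu^{-6}. \tag{19}$$

For small $\tau$, $W$ therefore has a nondegenerate minimizer $u_\tau$ near $(8b/c)^{1/5}$. Near this point,

$$e:=\operatorname{sign}(u-u_\tau)\sqrt{W(u,\tau)-W(u_\tau,\tau)}$$

is analytic in $(u,\tau)$, and $\partial_ue>0$.

Put $D:=\Delta/\delta$ and $\omega:=1-\theta$. In the variable $u$ the Gauss-Newton step is $-W'/J$, and its length is comparable to $|e|$. The trial step $\hat s$ is its truncation to length at most $D$. With $W''$ taken at an intermediate point,

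$$\mathrm{pred}/\tau^2=-W'\hat s-\tfrac12J\hat s^2\ge\tfrac12|W'\hat s|,\qquad\mathrm{ared}/\tau^2=-W'\hat s-\tfrac12W''\hat s^2.$$

Hence there are $\kappa,c_0,C>0$ such that the following holds for $|e|\le\kappa$ and all small $\tau$ and $\omega$.

a) A full Gauss-Newton step is rejected, because $\rho=2-W''/J$ is close to $-1/2$. An accepted step therefore has $|\hat s|=D\le C|e|$.

b) If $D\le c_0|e|$, then $\rho>\eta_2$.

c) An accepted step changes $e$ by at most $CD$ and lowers $|e|$ by at least $c_0D$. Indeed, it lowers $e^2$ by at least $\frac12\eta_1|W'|D$.

d) Step 4 multiplies $u$ and $D$ by $\theta^{-2/5}$, and $\tau$ by $\theta^{1/5}$. It increases $e$ by an amount between $c_0\omega$ and $C\omega$.

We start in the interval $|e|<\kappa/2$. Call one passage through steps 1 to 4 a *round*. We first bound $D$ for as long as all rounds begin with $|e|\le\kappa$.

Let $\omega$ be so small that $\theta^{-2/5}\le\min(2,\gamma_1^{-1/4})$. A round with an acceptance ends with $D\le2\gamma_2C\kappa$ by a). A round of rejections multiplies $D$ by at most $\gamma_1^{3/4}$. A round with $e=0$ multiplies it by $\theta^{-2/5}$, and by d) no two such rounds are consecutive. Thus $D$ has an upper bound independent of $\omega$. Also, $D$ decreases geometrically while no step is accepted.

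For a lower bound, call a round *small* if it begins with $D<c'\omega$, where $c':=\min(c_0/(2C),c_0^2/4)$. By c) and d), a small round increases $e$ by at least $c_0\omega/2$. By b), it can reduce $D$ only if it begins with $|e|<c_0\omega/4$. This happens at most once in any succession of small rounds. Every round multiplies $D$ by at least $\gamma_1^{j_{\max}}$, and the first round is not small if $\omega$ is small. Therefore

$$D\ge c'\gamma_1^{2j_{\max}}\omega. \tag{20}$$

Now consider a maximal succession of rounds which begin with $\kappa/2\le|e|\le\kappa$. The first begins with $|e|\le\kappa/2+C\omega$. By b) and (20), $D$ exceeds $c_0\kappa/2$ after $O(\log(1/\omega))$ rounds, unless the succession has already ended. From then on $D\ge\gamma_1c_0\kappa/2$. The upper bound on $D$ forces an acceptance within $O(1)$ further rounds. By c), this lowers $|e|$ by at least $\gamma_1c_0^2\kappa/2$.

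Up to that moment $|e|$ has grown by only $O(\omega\log(1/\omega))$. For small $\omega$ it therefore returns below $\kappa/2$ without reaching $\kappa$. By induction, $|e|\le\kappa$ throughout the run.

By (20), infinitely many steps are accepted. Since $u$ remains in a compact subset of $(0,\infty)$ and $\delta\to0$, the iterates are regular and tend to $\xi$. Thus $df(x^k,0)=\bar f'(x^k)\to c$. □

**Example:** Example 1 of [3] fits $a_1+a_2e^{xt}$, with unit weights, to the following data.

| $t$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | 92.4 | 86.2 | 80.5 | 75.2 | 70.3 | 65.8 | 61.6 | 57.7 | 54.1 | 50.8 |

Here $\xi=0$ and $g_i=(t_i-11)/330$. We obtain

$$A=-\frac{758.4}{330},\qquad\Gamma=\frac12\sum_i\bigl((t_i-11)^2-33\bigr)y_i=187.2,\qquad c=-A\Gamma\approx430.2 .$$

So Theorem 5.1 applies. For small $\varepsilon$ the function (3) has a local minimizer near $0.197\,\varepsilon^{2/5}$. The runs of the theorem follow it to $x=0$, while the derivative of (2) tends to about $430$. The initial value $-0.01$ used in [3] lies on the other side of $\xi$, so this is consistent with the computations reported there.

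The convergence theorem of [3] therefore does not extend beyond constant rank, even for its first test problem. For the data of Assumption 3.1, no other continuous, parameter monotone approximation that converges to (2) can remove the wells of Theorem 4.2. The extension (4), which lies below (2), has none of them.
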